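\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Separability of Hermitian Tensors by Induction]
{Separability of Hermitian Tensors by Induction on the Relaxation Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Hermitian tensor is called separable when it is a nonnegative combination
of product states. Dressler, Nie and Yang showed that a hierarchy of
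semidefinite relaxations detects every nonseparable tensor, and that for
separable tensors its minimizers accumulate at optimal positive
decompositions. Their proof rests on Putinar's Positivstellensatz.
We derive both statements from a single inequality, which is proved by a
short induction on the relaxation order. The argument needs no
Positivstellensatz, duality, extreme points or de Finetti theorem.
It applies to every objective function, and it bounds the order at which
nonseparability is detected.
\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors describe the mixed states of quantum systems with several
parties. Deciding whether such a state is entangled amounts to deciding
whether its tensor has a decomposition with positive coefficients.
We begin by recalling the definitions.

\subsection{Separable Hermitian tensors}

Fix positive integers $m$ and $n_1,\ldots,n_m$. The labels
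$I=(i_1,\ldots,i_m)$ and $J=(j_1,\ldots,j_m)$ run over all tuples with
$1\le i_s,j_s\le n_s$. A complex array $\cH=(\cH_{IJ})$ is a
\emph{Hermitian tensor} if $\cH_{JI}=\overline{\cH_{IJ}}$.
For $z_j\in\C^{n_j}$, put
\[
[z_1,\ldots,z_m]_{\otimes h}:=z_1\otimes\cdots\otimes z_m\otimes
\overline{z}_1\otimes\cdots\otimes\overline{z}_m .
\]
The tensor $\cH$ is \emph{separable} if it is a finite sum of tensors of this
form. Such a sum is a \emph{positive decomposition}.

Building on Li and Ni \cite{LN}, Dressler, Nie and Yang \cite{DNY} treat
separability as a moment problem on a product of hemispheres, and solve it by
a hierarchy of semidefinite relaxations. Their main result is the convergence
of this hierarchy \cite[Theorems~3.3 and~3.4]{DNY}, which has two parts:
(i) $\cH$ is nonseparable exactly when some relaxation is infeasible;
(ii) if $\cH$ is separable, the truncated minimizers of the relaxations
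accumulate only at solutions of the moment problem.

In \cite{DNY}, part (i) comes from conic duality and Putinar's
Positivstellensatz \cite{Put}. Part (ii) is quoted from \cite{Nie15}, where it
depends on the same theorem. The difficulty therefore lies in the
Positivstellensatz. Its standard proofs use the spectral theorem for commuting
operators \cite{Put}, P\'olya's theorem \cite{Sch}, or separation and the
Krein--Milman theorem in infinite dimensions \cite{BSS}.
Part (i) can also be reached through symmetric extensions \cite{DPS}, for which
Navascu\'es, Owari and Plenio \cite{NOP} gave a short convergence proof by
integration over the sphere. That argument concerns phase invariant moments.
It does not give (ii), which involves all moments and the inequalities
defining the hemispheres.

\subsection{Contributions}

We prove (i) and (ii) together, directly from the constraints of the
relaxation (Theorem~\ref{thm:main}). Let $\delta$ be the largest covariance, in
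absolute value, between a variable and a monomial under a normalized feasible
point. On the one hand, the moment vector is within $O(\delta)$ of that of a
point mass. On the other hand, it is a weighted average of two moment vectors
of the preceding order, whose mean squared length exceeds its own by at least
$\delta^2$. These two observations form the induction step for
Proposition~\ref{prop:key}.

The whole proof consists of Lemma~\ref{lem:basic},
Proposition~\ref{prop:key} and a passage to the limit. Beyond the
Cauchy--Schwarz inequality, it uses only that a compact subset of Euclidean
space has a compact convex hull, and that the distance to a convex set is a
convex function. The genericity of the objective assumed in \cite{DNY} is not
needed.

Both ingredients have precedents. Splitting a positive functional by
multiplication with polynomials is the classical way to show that pure states
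are multiplicative; see \cite[Section~4]{BSS} and the references there.
The principle that conditioning makes progress until correlations are small
is that of correlation rounding \cite{BRS,RT,BKS}. It also underlies the
information theoretic de Finetti theorems \cite{BH,ZKSP}. These are the
closest earlier arguments. What we add is the inequality \eqref{eq:key}, which
serves as its own induction hypothesis. It takes the place of the infinite
dimensional state space in the first method, and of the conditioning process
and entropy estimates in the second. The resulting rate is not competitive
with the best known ones; see \cite{NOP,Blo}.

We also include brief proofs of two further results of \cite{DNY}: the
conditional finite convergence (Theorem~\ref{thm:finite}) and the generic
uniqueness of psd decompositions (Theorem~\ref{thm:psd}). These two proofs
condense known methods, and Theorem~\ref{thm:main} does not depend on them.

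Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:sep} proves the
convergence results, Section~\ref{sec:psd} treats psd decompositions, and
Section~\ref{sec:con} ends with a question.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $x=(x_1,\ldots,x_m)\in\R^n$, where the block $x_j$ has $2n_j-1$
coordinates and $n=\sum_j(2n_j-1)$. The letter $\xi$ stands for any one of the
$n$ scalar variables, and $\xi(u)$ for its value at $u\in\R^n$. We write
$\R[x]_d$ for the polynomials of degree at most $d$, and $\|\cdot\|$ for the
Euclidean norm. Put
\[
h_j:=\|x_j\|^2-1,\qquad g_j:=(x_j)_1,\qquad
K:=\{x: h_j(x)=0,\ g_j(x)\ge0\ \ (1\le j\le m)\}.
\]
Let $D:=\binom{n+2m}{2m}$ and $[u]_{2m}:=(u^\alpha)_{|\alpha|\le2m}\in\R^D$.
Define
\[
\cM:=\conv\{[u]_{2m}:u\in K\},\qquad
\rho(y):=\min_{y'\in\cM}\|y-y'\|_\infty .
\]
The set $\cM$ is compact and convex. Hence $\rho$ and $\rho^2$ are convex
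functions on $\R^D$.

\subsection{Truncated moment functionals}

For $k\ge1$, let $\cW_k$ be the closed cone of linear functionals
$L:\R[x]_{2k}\to\R$ such that, for all $j$,
\begin{equation}\label{eq:W}
\begin{aligned}
L(p^2)&\ge0 &&(\deg p\le k),\\
L(g_jp^2)&\ge0 &&(\deg p\le k-1),\\
L(h_jp)&=0 &&(\deg p\le 2k-2).
\end{aligned}
\end{equation}
These are the moment and localizing matrix constraints of \cite{DNY} on the
sequence $w_\alpha=L(x^\alpha)$. Evaluation at any point of $K$ belongs to
$\cW_k$. The \emph{moment matrix} of order $t\le k$ is
$M_t(L):=(L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le t}$. For $k\ge m$, the
\emph{moment vector} is $y(L):=(L(x^\alpha))_{|\alpha|\le2m}\in\R^D$.

\begin{lemma}\label{lem:basic}
Let $L\in\cW_k$.
\begin{enumerate}
\item[(a)] For $|\alpha|\le2k$, we have $|L(x^\alpha)|\le L(1)$.
\item[(b)] If $k\ge2$, then for each variable $\xi$ the two functionals
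$p\mapsto L((1\pm\xi)p)$ on $\R[x]_{2k-2}$ belong to $\cW_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the $i$th coordinate of the block $x_j$.

(a) For $\deg p\le k-1$,
\begin{equation}\label{eq:contract}
L(\xi^2p^2)\le L(\|x_j\|^2p^2)=L(p^2).
\end{equation}
So the diagonal entries of $M_k(L)$ are at most $L(1)$. This matrix is
positive semidefinite, so the same bound holds for the absolute values of all
its entries.

(b) With $e_i$ the $i$th unit vector, $2(1\pm\xi)=\|x_j\pm e_i\|^2-h_j$.
The two functionals therefore equal
$p\mapsto\frac12L(\|x_j\pm e_i\|^2p)$. The multiplier is a sum of squares of
polynomials of degree one, so \eqref{eq:W} holds with $k-1$ in place of $k$.
\end{proof}

\section{Detecting separability}\label{sec:sep}

\subsection{The moment problem and its relaxations}

Identify $x_j$ with the vector $z_j(x)\in\C^{n_j}$ whose real part is
$((x_j)_1,\ldots,(x_j)_{n_j})$ and whose imaginary part is
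$(0,(x_j)_{n_j+1},\ldots,(x_j)_{2n_j-1})$. Let $P_{IJ}(x)$ be the $(I,J)$
entry of $[z_1(x),\ldots,z_m(x)]_{\otimes h}$, a complex polynomial of degree
$2m$. Multiplying $z_j$ by a scalar $a$ multiplies
$[z_1,\ldots,z_m]_{\otimes h}$ by $|a|^2$. Hence $\cH$ is separable if and
only if
\begin{equation}\label{eq:sep}
\cH_{IJ}=\sum_{l=1}^r\lambda_lP_{IJ}(u^{(l)})\quad\text{for all }I,J,
\end{equation}
for some weights $\lambda_l\ge0$ and points $u^{(l)}\in K$.

Given $F\in\R[x]_{2m}$, the moment problem of \cite{DNY} is
\begin{equation}\label{eq:mom}
\left\{\begin{array}{cl}
\min&\int F\,d\mu\\[2pt]
\text{s.t.}&\int P_{IJ}\,d\mu=\cH_{IJ}\quad\text{for all }I,J,\\[2pt]
&\mu\text{ is a finite Borel measure on }K .
\end{array}\right.
\end{equation}
Denote its optimal value by $\vartheta$. The relaxation of order $k\ge m$ is
\begin{equation}\label{eq:sdp}
\left\{\begin{array}{cl}
\min&L(F)\\[2pt]
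\text{s.t.}&L(P_{IJ})=\cH_{IJ}\quad\text{for all }I,J,\\[2pt]
&L\in\cW_k ,
\end{array}\right.
\end{equation}
where $L$ acts separately on real and imaginary parts. We have
$\sum_IP_{II}=\prod_j(1+h_j)$, so every feasible $L$ satisfies
\begin{equation}\label{eq:mass}
L(1)=\tau:={\sum}_I\cH_{II}.
\end{equation}

\subsection{An inequality for moment vectors}

The next proposition is the core of the proof.

\begin{proposition}\label{prop:key}
Let $c:=2m(n+1)$. If $k\ge m$, $L\in\cW_k$ and $L(1)=1$, then $y=y(L)$
satisfies
\begin{equation}\label{eq:key}
(k-m)\,\rho(y)^2\le c^2\big(D-\|y\|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $k$. The case $k=m$ follows from
Lemma~\ref{lem:basic}(a). Let $k>m$, and put
\[
\delta:=\max_{\xi,\ |\alpha|<2m}\big|L(\xi x^\alpha)-L(\xi)L(x^\alpha)\big| .
\]

\emph{Rounding.} Let $v_j:=L(x_j)$, taken coordinatewise. Its first coordinate
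is $L(g_j)\ge0$, so there is $u\in K$ with $v_j=\|v_j\|u_j$ for all $j$. Then
\[
\|u_j-v_j\|=\big|1-\|v_j\|\big|\le\big|1-\|v_j\|^2\big|
=\Big|\sum_{\xi\text{ in }x_j}\big(L(\xi^2)-L(\xi)^2\big)\Big|\le n\delta .
\]
Since $|L(x^\alpha)|\le1$, it follows that
$|L(\xi x^\alpha)-\xi(u)L(x^\alpha)|\le(n+1)\delta$ for all $\xi$ and
$|\alpha|<2m$. Removing one variable at a time and using $|\xi(u)|\le1$, we get
$|L(x^\beta)-u^\beta|\le|\beta|(n+1)\delta$ for $|\beta|\le2m$. Thus
\begin{equation}\label{eq:round}
\rho(y)\le c\,\delta .
\end{equation}

\emph{Splitting.} Fix $\xi$ and $\alpha$ attaining $\delta$. By
Lemma~\ref{lem:basic}(b), we can write
\[
\tfrac12L((1\pm\xi)p)=\lambda_\pm L_\pm(p)\qquad(p\in\R[x]_{2k-2}),
\]
with $\lambda_\pm\ge0$, $L_\pm\in\cW_{k-1}$ and $L_\pm(1)=1$. (If the left side
vanishes at $p=1$, it is identically zero by Lemma~\ref{lem:basic}(a), and we
take for $L_\pm$ the evaluation at $u$.) Let $y^\pm:=y(L_\pm)$. Adding and
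subtracting the two equations gives
\[
\begin{aligned}
1&=\lambda_++\lambda_-, & y&=\lambda_+y^++\lambda_-y^-,\\
L(\xi)&=\lambda_+-\lambda_-,\qquad &
L(\xi x^\alpha)&=\lambda_+y^+_\alpha-\lambda_-y^-_\alpha .
\end{aligned}
\]
Hence $\delta=|\lambda_+(y^+-y)_\alpha-\lambda_-(y^--y)_\alpha|$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gain}
\delta^2\le\sum_\pm\lambda_\pm\|y^\pm-y\|^2
=\sum_\pm\lambda_\pm\|y^\pm\|^2-\|y\|^2 .
\end{equation}

The convexity of $\rho^2$, the induction hypothesis for $L_\pm$, and
\eqref{eq:gain} now yield
\[
(k-1-m)\,\rho(y)^2\le c^2\Big(D-\sum_\pm\lambda_\pm\|y^\pm\|^2\Big)
\le c^2\big(D-\|y\|^2\big)-c^2\delta^2 .
\]
Adding the square of \eqref{eq:round} gives \eqref{eq:key}.
\end{proof}

\subsection{Convergence of the relaxations}

We can now prove the main theorem. It contains
\cite[Theorems~3.3 and~3.4]{DNY}, where $F$ is a generic sum of squares.

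\begin{theorem}\label{thm:main}
Let $\cH$ be a Hermitian tensor, and let $F\in\R[x]_{2m}$ be arbitrary.
\begin{enumerate}
\item[(i)] The tensor $\cH$ is nonseparable if and only if \eqref{eq:sdp} is
infeasible for some $k$. In that case it is infeasible for all larger $k$.
\item[(ii)] If $\cH$ is separable, then \eqref{eq:sdp} has a minimizer for
every $k\ge m$. For any choice of minimizers $L_k$, the sequence $y(L_k)$ is
bounded, and each of its accumulation points is the moment vector of a finitely
atomic minimizer of \eqref{eq:mom}.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a feasible point $L_k$ is given for every $k\ge m$. By
\eqref{eq:mass} and Lemma~\ref{lem:basic}(a), we have $\tau\ge0$ and the
sequence $y(L_k)$ is bounded. Let $y^*$ be an accumulation point. If
$\tau=0$, then $y^*=0$. If $\tau>0$, Proposition~\ref{prop:key} gives
$\rho(y(L_k)/\tau)\to0$. In both cases $y^*\in\tau\cM$, so $y^*$ is the moment
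vector of a finitely atomic measure $\mu^*$ on $K$. The equations
$L_k(P_{IJ})=\cH_{IJ}$ pass to the limit. Thus $\mu^*$ is feasible for
\eqref{eq:mom}, and it gives a decomposition \eqref{eq:sep}.

(i) We have just seen that feasibility at all orders implies separability.
Conversely, \eqref{eq:sep} gives the feasible point
$p\mapsto\sum_l\lambda_lp(u^{(l)})$ at every order. The last claim holds
because feasible points restrict to feasible points of lower order.

(ii) The feasible set of \eqref{eq:sdp} is nonempty and closed, and it is
bounded by Lemma~\ref{lem:basic}(a). So minimizers $L_k$ exist. Every measure
feasible for \eqref{eq:mom} defines a feasible point of \eqref{eq:sdp}, whence
$L_k(F)\le\vartheta$. In the limit, $\int F\,d\mu^*\le\vartheta$, so $\mu^*$
is a minimizer.
\end{proof}

\begin{remark}
Let $\tau=1$, and let $\varepsilon>0$ be the distance from $\cH$ to the
separable tensors in the entrywise maximum norm. The absolute values of the
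coefficients of $P_{IJ}$ sum to at most $4^m$, so a feasible $L$ has
$\varepsilon\le4^m\rho(y(L))$. By \eqref{eq:key}, the relaxation is infeasible
as soon as $k>m+16^mc^2D/\varepsilon^2$.
\end{remark}

We turn to the supplementary result on finite convergence. For a Hermitian
tensor $f$, put
\[
b(f):={\sum}_{I,J}f_{IJ}\cH_{IJ}\in\R,\qquad
G(f):=F-{\sum}_{I,J}f_{IJ}P_{IJ}\in\R[x].
\]
The dual of \eqref{eq:mom} is to maximize $b(f)$ subject to $G(f)\ge0$ on $K$.
A \emph{KKT point} of a polynomial $p$ is a point $u\in\R^n$ such that, for
some real multipliers $\kappa_j,\nu_j$ and all $j$,
\[
h_j(u)=0,\qquad \nu_jg_j(u)=0,\qquad
\nabla p(u)={\sum}_i\big(\kappa_i\nabla h_i(u)+\nu_i\nabla g_i(u)\big).
\]
For this notion \cite{DNY} refers to \cite{Nie13}. As for the critical points
in \cite[Assumption~2.1]{Nie13}, the inequalities $g_j(u)\ge0$ are not imposed.
The following is \cite[Assumption~3.5]{DNY}, with $g_0:=1$.

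\begin{assumption}\label{ass}
The dual problem has a maximizer $f^*$ such that $F^*:=G(f^*)$ vanishes at only
finitely many of its KKT points, and
\begin{equation}\label{eq:cert}
F^*=\sum_{j=1}^m\phi_jh_j+\sum_{j=0}^m\sum_lg_js_{jl}^2
\qquad\text{for some }\phi_j,s_{jl}\in\R[x].
\end{equation}
\end{assumption}

The next theorem contains \cite[Theorem~3.6]{DNY}. Its proof condenses the
argument of \cite[Theorem~2.2]{Nie13} and uses two classical facts.
The first is the minimax theorem \cite{Sion}: if a function on $X\times Y$ is
affine in each argument, where $X,Y$ are nonempty convex subsets of Euclidean
spaces and $X$ is compact, then $\min_X\sup_Y=\sup_Y\min_X$.
The second is the real Nullstellensatz \cite[Theorem~4.1.4]{BCR}: if an ideal
$\cJ\subseteq\R[x]$ is \emph{real}, meaning that $\sum_lp_l^2\in\cJ$ forces
every $p_l\in\cJ$, then it contains all polynomials vanishing on its real zero
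set.

\begin{theorem}\label{thm:finite}
Let $\cH$ be separable, and let Assumption~\ref{ass} hold. Then there are
$t_0$ and $k_0$ such that every minimizer $L$ of \eqref{eq:sdp} of order
$k\ge k_0$ satisfies $\rank M_{t-1}(L)=\rank M_t(L)$ for $t_0\le t\le k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(ii) and the minimax theorem,
\[
\vartheta=\min_{y\in\tau\cM}\sup_f\big(b(f)+\langle G(f),y\rangle\big)
=\sup_f\big(b(f)+\tau\min_KG(f)\big)\le b(f^*),
\]
where $\langle\cdot,\cdot\rangle$ pairs coefficients with moments. For the
last step, add $\min_KG(f)$ to every $f_{II}$; this makes $f$ dual feasible,
with value $b(f)+\tau\min_KG(f)$. So every minimizer has
$L(F^*)=L(F)-b(f^*)\le0$.

Say that a statement holds \emph{eventually} if it holds for all minimizers
$L$ of all sufficiently large orders. By \eqref{eq:cert}, eventually every
$L(g_js_{jl}^2)$ is zero. Let
\[
\cJ:=\{p\in\R[x]:L(p^2)=0\text{ eventually}\}.
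\]
This is an ideal, by \eqref{eq:contract} and
$L((p+q)^2)\le2L(p^2)+2L(q^2)$. It is real, because $L(p)^2\le L(1)L(p^2)$.
It contains each $h_j$. It also contains each $g_js_{jl}$, by the
Cauchy--Schwarz inequality for the form $(p,q)\mapsto L(g_jpq)$ at the pair
$(s_{jl},\,g_js_{jl})$.

Let $u$ be a real zero of $\cJ$. Evaluating and differentiating
\eqref{eq:cert} shows that $F^*(u)=0$ and that $u$ is a KKT point, with
$\nu_j=\sum_ls_{jl}(u)^2$. So $\cJ$ has finitely many real zeros. By
interpolation and the real Nullstellensatz, there is $t_0\ge1$ such that each
monomial $x^\beta$ of degree $t_0$ satisfies $x^\beta-q_\beta\in\cJ$ for some
$q_\beta$ of lower degree. Eventually $L((x^\beta-q_\beta)^2)=0$ for all these
$\beta$. By \eqref{eq:contract}, the polynomial $x^\gamma(x^\beta-q_\beta)$
then lies in the kernel of $M_t(L)$ whenever $|\gamma|+t_0=t\le k$. Hence the
columns of degree $t$ are combinations of those of lower degree, and likewise
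for the rows.
\end{proof}

\section{Uniqueness of psd decompositions}\label{sec:psd}

For $m=3$, a \emph{psd decomposition} writes the matrix $(\cH_{IJ})$ as a sum
of $s$ Kronecker products of positive semidefinite Hermitian matrices
$A_i,B_i,C_i$. Their vectorizations $a_i,b_i,c_i$ give the rearrangement
\begin{equation}\label{eq:T}
\mathbb{T}(\cH)=\sum_{i=1}^sa_i\otimes b_i\otimes c_i
\in\C^{n_1^2\times p\times q},\qquad p:=n_2^2,\quad q:=n_3^2 .
\end{equation}
Let all $n_j\ge2$, and put $e:=(p-1)(q-1)$. Generic uniqueness of \eqref{eq:T}
is proved in \cite[Theorem~4.6]{DNY} for $s\le n_1^2$ and $s(s-1)\le epq/2$.
Since $e+1-pq/2=(p-2)(q-2)/2>0$, the latter condition forces $s\le e$. For
unstructured tensors the bound $s\le e$ is known, by dimension counting; see
\cite[Proposition~5.2]{CO} and \cite[Corollary~1.7]{DD}. The same method works
for psd factors and makes compound matrices unnecessary.

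\begin{theorem}\label{thm:psd}
Let $s\le\min(n_1^2,e)$. For almost all psd matrices $A_i,B_i,C_i$, the tensor
\eqref{eq:T} has rank $s$, and its rank decomposition is unique up to scaling
and order.
\end{theorem}

\begin{proof}
First let $a_i,b_i,c_i$ be arbitrary complex vectors. We claim that, outside a
proper algebraic subset, every combination $\sum_i\lambda_ib_ic_i^T$ with
$t\ge2$ nonzero coefficients has rank at least two. Fix the support, and write
the combination as $B(C\Lambda)^T$. Here $B\in\C^{p\times t}$ and
$C\in\C^{q\times t}$ may be assumed to have full rank, and the invertible
diagonal matrix $\Lambda$ may be scaled to have first entry $1$.

If $t\le p$, then $B$ is injective and the rank is $\min(t,q)\ge2$. If $t>p$,
the linear map $C'\mapsto B(C')^T$ is onto $\C^{p\times q}$, in which the
matrices of rank at most one have codimension $e$. So the pairs $(B,C')$ with
$\rank B=p$ and $\rank B(C')^T\le1$ have codimension $e$. The exceptional pairs
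are of the form $(B,C'\Lambda^{-1})$, and thus have codimension at least
$e-(t-1)>0$. This proves the claim.

Enlarge the algebraic subset so that, outside it, the $a_i$ are linearly
independent and the $b_i,c_i$ are nonzero. A real basis of the Hermitian
matrices is a complex basis of all matrices. Hence this subset meets the
tuples of Hermitian matrices in a null set.

Outside it, the slices of \eqref{eq:T} along the first factor span the space
$V$ with basis $b_1c_1^T,\ldots,b_sc_s^T$. By the claim, every rank one matrix
in $V$ is a multiple of a basis element. For any decomposition
$\sum_{i=1}^ra_i'\otimes b_i'\otimes c_i'$ with $r\le s$, the span of the
matrices $b_i'(c_i')^T$ contains $V$. So $r=s$ and these matrices form a basis
of $V$. They must be the $b_ic_i^T$ up to scaling and order, and this
determines the $a_i'$.
\end{proof}

\section{Conclusions and discussions}\label{sec:con}

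The convergence of the relaxations \eqref{eq:sdp} rests on two features of $K$.
Modulo the sphere equations, each $1\pm\xi$ is a sum of squares, which permits
the splitting. The inequalities $g_j\ge0$ are linear and homogeneous, so they
survive the rounding. The induction gives the error $O(k^{-1/2})$, whereas
the longer arguments of \cite{Blo} reach $k^{-2}$ up to logarithmic factors.

\begin{problem}
Can the term $\|y\|^2$ in \eqref{eq:key} be replaced by another function of
the moments so that an equally short induction gives a nearly quadratic rate?
\end{problem}

\end{document}
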